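# One Center Too Many: How Far RBF Networks Can Fall Behind Kernel Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Radial Basis Function (RBF) networks with a squared penalty on the coefficients are known to match the convergence rates of kernel machines, and they accept unlabeled points as extra centers. We compare the two methods on each individual regression problem, for a bounded positive definite kernel and a bounded target, with no assumption on the input distribution. Suppose the kernel machine with $n$ labels and regularization parameter $1/(n\rho)$, $\rho\ge1$, has root mean square error $\varepsilon$. Up to logarithmic factors, the network centered at the labeled points then has mean error $O(\sqrt\rho\,\varepsilon)$, and the network with unlabeled centers has mean error $O(\rho\varepsilon+n^{-2})$. The first factor is necessary for $\rho\le\sqrt n$, and the second for noiseless labels and $\rho\le e^{n/100}$. Under unit Gaussian noise the first network also satisfies the sharp bound $O(\varepsilon+\sqrt n\,\varepsilon^2)$. No such bound survives the addition of a single unlabeled center. Our examples use the Gaussian kernel in dimension growing with $n$, and hold against every choice of the network's penalty and bandwidth.

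## 1 Introduction

An RBF network and a kernel machine both fit a linear combination of kernel functions centered at data points. They differ in how the coefficient vector $\boldsymbol w$ is penalized: the network uses $\boldsymbol w^T\boldsymbol w$ and the kernel machine uses $\boldsymbol w^T\boldsymbol K\boldsymbol w$. Que and Belkin [11] argued that little is lost by the simpler penalty. Under a smoothness assumption they proved a rate of up to $n^{-1/4}$ for the network, equal to a standard rate for kernel machines. They also observed that unlabeled points can serve as additional centers, and argued that the penalty keeps the extra coefficients from overfitting.

Equal rates over a smoothness class say little about any one problem. The strongest form of these claims would be that a well-tuned network, with or without unlabeled centers, is never much worse than the kernel machine. In this paper we determine how much of that is true. The answer depends on $\rho=1/(n\gamma)$, where $\gamma$ is the regularization parameter of the kernel machine, and on the root mean square error $\varepsilon$ of that machine.

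Our results are the following.

- For every bounded positive definite kernel, input distribution and bounded target, the network centered at the labeled points has mean error at most $C\sqrt{1+\rho\log n}\,\varepsilon$. A factor $\sqrt\rho$ is necessary for all $\rho$ between a constant and $\sqrt n$.

- Under unit Gaussian noise the same network has mean error at most $\frac54\varepsilon+\sqrt n\,\varepsilon^2$, and this is sharp. Thus the network inherits consistency from the kernel machine when $\varepsilon=o(n^{-1/4})$, but it can have constant error when $\varepsilon=O(n^{-1/4})$.

- Unlabeled centers square the worst-case factor. With any number of them the mean error is at most $C(1+\rho\log n)\varepsilon+n^{-2}$. With noiseless labels and at least $n$ unlabeled centers, a factor $\rho$ is necessary for $1\le\rho\le e^{n/100}$, whatever loss function is used for training.

- One unlabeled center can raise the best error of the network to a constant, from $O(1/n)$ without noise or from $O(n^{-1/2})$ with noise.

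The examples use the Gaussian kernel and hold against every penalty and bandwidth of the network. They depend on $n$, and their dimension is $O(n^2)$. We do not know whether the same statements hold in fixed dimension, or whether the logarithms in the upper bounds are needed.

**Related Work.** Convergence rates for coefficient regularization were obtained in [14, 11] and sharpened in [6]. Zhai et al. [17] analyze a family of data-dependent kernels that includes the semi-supervised network. These bounds hold over smoothness classes and do not compare two algorithms on the same problem.

Comparisons of that kind exist for other algorithms. Principal component regression is within a constant factor of ridge regression in fixed design [5]. The same holds for gradient flow, and out of sample after averaging over the target [1]. Wu et al. [16] prove that gradient descent dominates ridge regression in well-specified random design, under independence and sub-Gaussian assumptions on the features. Kahalé [7] compares a stochastic gradient method with ridge regression under moment conditions and a lower bound on the ridge parameter. Our bounds need no condition on the design or on this parameter, and our examples show that a constant factor is then impossible for the network.

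Unlabeled data are known to hurt misspecified generative classifiers [3] and a semi-supervised least squares classifier in its peaking regime [8]. On the other hand, Simon et al. [13] show under a Gaussian universality ansatz that more random features do not hurt once the ridge is tuned. The risk formula behind this is proved in [4] under a concentration assumption. In those works all features are drawn independently of the training inputs. We show that the principle fails when random centers are added to the labeled ones.

Several of our tools are standard: leave-one-out identities with exchangeability (see [10]), resolvents at complex arguments for spectral algorithms (see [9]), and the Markov property of Gaussian tree models. The observation that many orthogonal directions act as an extra ridge comes from work on benign overfitting [2].

Section 2 treats networks centered at the labeled points, and Section 3 treats unlabeled centers. The proofs are in Appendix A.

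## 2 RBF networks: comparison with kernel machines

Let $K$ be a continuous positive semi-definite kernel on $\mathbb R^d$ with $K(x,x)\le1$, let $\mathcal H$ be its RKHS, and write $K_x=K(x,\cdot)$. The points $x_1,\dots,x_m$ are i.i.d. from a distribution $p$. The first $n\le m$ of them carry labels
$$y_i=g(x_i)+\sigma\xi_i,$$
where $|g|\le1$, $0\le\sigma\le1$, and the $\xi_i$ are independent standard normal variables, independent of the inputs. The setting of [11] is $\sigma=0$. We write $\|\cdot\|_p$ for the norm of $L^2_p$ and $|\cdot|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants, and $n$ is assumed to exceed an absolute constant.

The *kernel machine* is
$$f^K_\gamma=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\gamma\|f\|_{\mathcal H}^2 .$$
Throughout,
$$\rho=\frac1{n\gamma},\qquad \varepsilon=\big(E\|f^K_\gamma-g\|_p^2\big)^{1/2}.$$
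The *network* $f_{m,\lambda}$, as in [11, Eqns. (2) and (17)], is the function $f=\frac1m\sum_{j\le m}w_jK_{x_j}$ that minimizes
$$\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\frac\lambda m\sum_{j=1}^m w_j^2,\qquad\lambda>0. \tag{1}$$
In this section $m=n$.

**RBF network as a kernel machine with an imaginary ridge.** Let $\boldsymbol K$ be the kernel matrix of the labeled points and let $\boldsymbol k(x)=(K(x,x_i))_{i\le n}$. For complex $z\neq0$ with $\operatorname{Re}z\ge0$, put $F_z=\boldsymbol k^T(\boldsymbol K+z)^{-1}\boldsymbol y$. Solving the two least squares problems gives
$$f^K_\gamma=F_{n\gamma},\qquad f_{n,\lambda}=\boldsymbol k^T\boldsymbol K(\boldsymbol K^2+n^2\lambda)^{-1}\boldsymbol y=\operatorname{Re}F_{\mathrm in\sqrt\lambda}. \tag{2}$$
This suggests pairing $\gamma$ with $\lambda=\gamma^2$.

**Theorem 1.** *For all $K,p,g,\sigma$ as above and all $\gamma>0$, the network $f=f_{n,\gamma^2}$ satisfies*

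(a) $\big(E\|f-g\|_p^2\big)^{1/2}\le\sqrt2\,(1+\rho)\,\varepsilon$,

(b) $E\|f-g\|_p\le C\sqrt{1+\rho\log n}\;\varepsilon$,

(c) $E\|f-g\|_p\le\frac54\varepsilon+\sqrt n\,\varepsilon^2/\sigma$, *if $\sigma>0$.*

By (a), every mean square error bound for the kernel machine with $\gamma\ge1/n$ transfers to the network up to a constant. Parts (b) and (c) describe what happens closer to interpolation.

### 2.1 A matching lower bound

In all our examples $K(x,x')=\exp(-|x-x'|^2/2t)$. The kernel machine uses the bandwidth $t_0=1/(2\log2)$, while the network may use any $t>0$.

**Theorem 2.** *Let $C\le\rho\le\sqrt n$, $0<\beta\le\frac12$ and $0\le\sigma\le1$. There are a finitely supported distribution $p$ on $\mathbb R^{3n^2+2}$ and a target $|g|\le1$ such that the kernel machine with $\gamma=1/(n\rho)$ has*
$$\varepsilon\le C\Big(\frac\beta{\sqrt\rho}+\sigma\sqrt{\frac\rho n}\Big),\qquad\text{while}\qquad \inf_{\lambda,t>0}E\|f_{n,\lambda}-g\|_p\ge c\beta .$$

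Taking $\sigma=0$ shows that Theorem 1(b) is sharp up to $\sqrt{\log n}$ in this range of $\rho$. Taking $\sigma=1$, $\rho=n^{1-2a}$ and $\beta=\rho/(2\sqrt n)$ shows that Theorem 1(c) is sharp up to a constant.

**Corollary 1.** *Let $\sigma=1$ and $\frac14\le a<\frac12$. On any sequence of problems with $\varepsilon=O(n^{-a})$, the network $f_{n,\gamma^2}$ has mean error $O(n^{1/2-2a})$. On some such sequence, the network has mean error $\Omega(n^{1/2-2a})$ for every choice of $\lambda$ and $t$.*

In the example, two rare atoms determine the predictions on two large clouds of points. The kernel machine responds to the atoms through factors $s/(1+s)$ at $s=1,2$, and the target is chosen so that these responses are correct on the clouds. The network responds through $s^2/(1+s^2)$. Tuning $\lambda$ rescales $s$, which can match one of the two values but not both.

**Remark.** For $s>0$ we have $\frac2\pi\int_0^\infty\frac{s}{s^2+u^2}\frac{du}{1+u^2}=\frac1{1+s}$. Hence (2) gives
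$$f_\gamma^K=\frac2\pi\int_0^\infty f_{n,(u\gamma)^2}\,\frac{du}{1+u^2}.$$
The kernel machine is therefore an average of networks. By Theorem 2, the average can be polynomially more accurate than each of its members.

## 3 RBF networks with unlabeled centers

Let $\mathcal V$ be the span of $K_{x_1},\dots,K_{x_n}$. Any component of $\boldsymbol w$ orthogonal to all vectors $(v(x_j))_{j\le m}$, $v\in\mathcal V$, increases the penalty in (1) without changing the fitted values. So the network lies in the space
$$\mathcal F_m=\Big\{\sum_{j=1}^m v(x_j)K_{x_j}:\ v\in\mathcal V\Big\}. \tag{3}$$
This is an instance of the representer theorem [12]. It holds for every loss function, and $\mathcal F_m$ also contains the iterates of gradient descent on $\boldsymbol w$ started at zero.

By (3), the coefficient of an unlabeled center is interpolated from the coefficients of the labeled ones, and no label checks the result. Three points in the plane show why this matters. Give $o=(0,0)$ the label $0$ and $a=(h,0)$ the label $1$, and leave $b=(0,1)$ unlabeled. Put $\tau=K(o,a)$ and $\eta=K(o,b)$, and let $\lambda\to0$. The network with centers $o,a$ has two large coefficients that cancel at $b$, where it predicts $0$. Once $b$ is a center, the penalty moves part of the coefficient of $o$ onto $b$, and
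$$f(b)=-\frac{\eta\tau(1-\eta^2)}{(1+\eta^2)(1-\tau^2)},$$
which is of order $h^{-2}$.

A larger $\lambda$ suppresses this effect. The next theorem bounds the cost of using one.

**Theorem 3.** *For all $K,p,g,\sigma$ as in Section 2, all $\gamma>0$ and all $m\ge n$, the network with $\sqrt\lambda=\max\{\gamma,\,40\log n/n\}$ satisfies*
$$E\|f_{m,\lambda}-g\|_p\le C(1+\rho\log n)\,\varepsilon+n^{-2}.$$

For $\gamma\ge\log n/n$ this confirms, problem by problem, the expectation of [11] that unlabeled centers are safe. For smaller $\gamma$ the factor is the square of the one in Theorem 1(b).

### 3.1 The square is necessary

**Theorem 4.** *Let $\sigma=0$. There are a distribution $p$ on $n+2$ points of $\mathbb R^{n+1}$ and a target $|g|\le1$ with the following properties.*

(a) *For $1\le\rho\le e^{n/100}$ and $\gamma=1/(n\rho)$, both $f^K_\gamma$ and $f_{n,\gamma^2}$ with bandwidth $t_0$ have root mean square error at most $C/\rho$.*

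(b) *For every $m\ge2n$,*
$$E\ \inf_{t>0}\ \inf_{f\in\mathcal F_m}\|f-g\|_p\ge c .$$

Thus Theorem 3 is sharp up to $\log n$. The loss is caused by the unlabeled centers alone, since without them the network reaches exponentially small error. Part (b) concerns the whole space $\mathcal F_m$, so no choice of loss, penalty or stopping time avoids it.

### 3.2 The effect of a single center

One might still hope for an analogue of Theorem 1(c), at least when there are few unlabeled centers. There is none, even for $m=n+1$.

**Theorem 5.** *There are a finitely supported distribution $p$ on $\mathbb R^{n^2+2}$ and a target $g$ with values $\pm1$ such that the following hold for every $0\le\sigma\le1$.*

(a) *For bandwidth $t_0$ and all sufficiently small $\gamma$ and $\lambda$, both $f^K_\gamma$ and $f_{n,\lambda}$ have root mean square error at most $C(\sigma/\sqrt n+1/n)$.*

(b) *Let $n<m\le2n$. With probability at least $\frac13$, simultaneously for all $\lambda,t>0$,*
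$$p\{x:\ g(x)f_{m,\lambda}(x)\le\tfrac12\}\ge\tfrac14 .$$
*On this event the error is at least $\frac14$, even after clipping the output to $[-1,1]$.*

## A Proofs of the Theorems

### A.1 Notation and three lemmas

On $\mathcal H$ let $T=E\,K_x\otimes K_x$ and $T_k=\frac1k\sum_{i\le k}K_{x_i}\otimes K_{x_i}$, so that $\|f\|_p^2=\langle f,Tf\rangle$. Put $\mu=n\gamma=1/\rho$ and $\boldsymbol g=(g(x_i))_{i\le n}$, and define
$$A\boldsymbol u=\boldsymbol k^T(\boldsymbol K+\mu)^{-1}\boldsymbol u,\qquad \boldsymbol r=\mu(\boldsymbol K+\mu)^{-1}\boldsymbol g .$$
Norms of $A$ are taken from Euclidean $\mathbb R^n$ to $L^2_p$. Since $f^K_\gamma=A\boldsymbol y$,
$$\varepsilon^2=B+V,\qquad B=E\|A\boldsymbol g-g\|_p^2,\qquad V=\sigma^2E\|A\|_{HS}^2 .$$
We will often use the inequality
$$\sum_{i\le n}(A\boldsymbol u)(x_i)^2+\mu\|A\boldsymbol u\|_{\mathcal H}^2=\boldsymbol u^T\boldsymbol K(\boldsymbol K+\mu)^{-1}\boldsymbol u\le|\boldsymbol u|^2. \tag{4}$$
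Its left side equals $n\langle A\boldsymbol u,(T_n+\gamma)A\boldsymbol u\rangle$.

**Lemma 1.** *We have $E|\boldsymbol r|^2\le4nB$. For the labels $\boldsymbol y=\boldsymbol g$ we also have $E\|F_{\mathrm i\mu}-g\|_p^2\le2(1+\rho)^2B$.*

*Proof.* Draw an independent point $x_0\sim p$. Let $\boldsymbol K_+$ and $\boldsymbol g_+$ be the kernel matrix and target vector on $x_0,\dots,x_n$, and let $\boldsymbol e_0$ be the unit vector of index $0$. Put $Q_z=z(\boldsymbol K_++z)^{-1}$ and $\Delta_z=g(x_0)-F_z(x_0)$, where $F_z$ is trained on $\boldsymbol g$.

With $\boldsymbol\alpha=(\boldsymbol K+z)^{-1}\boldsymbol g$ we have $(\boldsymbol K_++z)(0,\boldsymbol\alpha)=\boldsymbol g_+-\Delta_z\boldsymbol e_0$. Therefore
$$(0,z\boldsymbol\alpha)=Q_z\boldsymbol g_+-\Delta_zQ_z\boldsymbol e_0,\qquad (Q_z\boldsymbol g_+)_0=(Q_z)_{00}\Delta_z. \tag{5}$$

Take $z=\mu$. Since $0\preceq Q_\mu\preceq I$ and $E\Delta_\mu^2=B$, exchangeability gives $E(Q_\mu\boldsymbol g_+)_j^2\le B$ for every $j$. Coordinates $1,\dots,n$ of (5) then give $(E|\boldsymbol r|^2)^{1/2}\le\sqrt{nB}+\sqrt B\le2\sqrt{nB}$.

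Take $z=\mathrm i\mu$. By the Schur complement formula,
$$1/(Q_z)_{00}=1+\langle(nT_n+z)^{-1}K_{x_0},K_{x_0}\rangle,$$
which has modulus at most $1+\rho$. Also $|Q_{\mathrm i\mu}\boldsymbol g_+|^2\le2|Q_\mu\boldsymbol g_+|^2$, because $(1+s)^2\le2(1+s^2)$. By exchangeability,
$$E|\Delta_{\mathrm i\mu}|^2\le\frac{(1+\rho)^2}{n+1}E|Q_{\mathrm i\mu}\boldsymbol g_+|^2\le2(1+\rho)^2B.\qquad\square$$

**Lemma 2.** *For $0<\nu\le1$, with probability at least $1-16\nu^{-1}e^{-k\nu/10}$,*
$$-\tfrac12(T+\nu)\preceq T_k-T\preceq\tfrac12(T+\nu).$$

*Proof.* This is a standard consequence of [15, Theorem 7.7.1], which states the following. Let $X_i$ be independent centered Hermitian matrices with $\lambda_{\max}(X_i)\le L$ and $\sum EX_i^2\preceq\boldsymbol V$. Then for $u\ge\|\boldsymbol V\|^{1/2}+L/3$,
$$P\Big(\lambda_{\max}\big(\textstyle\sum X_i\big)\ge u\Big)\le\dfrac{4\operatorname{tr}\boldsymbol V}{\|\boldsymbol V\|}\exp\Big(\dfrac{-u^2/2}{\|\boldsymbol V\|+Lu/3}\Big).$$

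We may assume $k\nu\ge10$, since otherwise the claim is trivial. For a finite rank projection $\Pi$, let $\phi_i=\Pi(T+\nu)^{-1/2}K_{x_i}$ and $\Sigma=E\,\phi_i\otimes\phi_i$. Then $\|\phi_i\|^2\le1/\nu$, $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le1/\nu$.

Apply the theorem to $X_i=\pm(\phi_i\otimes\phi_i-\Sigma)/k$ with $u=\frac12$ and $L=1/(k\nu)$. For $\boldsymbol V$ take $L$ times the matrix obtained from $\Sigma$ by raising its top eigenvalue to $1$. Each sign has failure probability at most $8\nu^{-1}e^{-3k\nu/28}$. Finally let $\Pi$ increase to the identity of the separable space $\mathcal H$. $\square$

All three examples are supported on rooted trees. We embed a tree in Euclidean space by giving each edge its own coordinate axis. Squared distances then add along paths, so the Gaussian kernel multiplies along paths.

**Lemma 3.** *Let $f=\sum_uW_uK_u$ be a real or complex combination over the vertices of such a tree. Let $x$ have parent $x'$, and put $\kappa=K(x,x')$. Then*
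$$f(x)-\kappa f(x')=(1-\kappa^2)\sum_{u\text{ in the subtree of }x}W_uK(x,u).$$

*Proof.* If $u$ is outside the subtree of $x$, then $K(x,u)=\kappa K(x',u)$. If it is inside, then $K(x',u)=\kappa K(x,u)$. $\square$

Each edge will be *long*, of length $1$, or *short*, of length $h\le1$. The kernel values across such edges are $\eta=e^{-1/2t}$ and $\tau=\eta^{h^2}\ge\eta$. We put $\delta=1-\eta^2$ and $\zeta=1-\tau^2$. For every bandwidth,
$$\zeta\le h^2\log(1/\eta^2)\le h^2\delta/\eta^2. \tag{6}$$
At bandwidth $t_0$ we have $\eta=\frac12$, and we write $\tau_0,\zeta_0$ for the values of $\tau,\zeta$. They satisfy $\frac34h^2\le\zeta_0\le\frac32h^2$. A vertex is called *labeled* if it occurs among $x_1,\dots,x_n$.

### A.2 Proof of Theorem 1

Let $S=\boldsymbol K/\mu$. By (2), $f=A\varphi(S)\boldsymbol y$, where
$$\varphi(s)=\frac{s(1+s)}{1+s^2}=1+\frac{s^2-1}{s^2+1}\cdot\frac1{1+s}.$$
On $[0,\infty)$ we have $\varphi^2\le(1+\sqrt2)^2/4<\frac32$, so the noise contributes at most $\frac32V$ to the mean square error. By (2) and Lemma 1, the noiseless part contributes at most $2(1+\rho)^2B$. This proves (a).

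The second expression for $\varphi$ shows that $\varphi(S)\boldsymbol g=\boldsymbol g+U\boldsymbol r$ with $\|U\|\le1$. The Cauchy–Schwarz inequality and Lemma 1 give
$$E\|f-g\|_p\le\sqrt{B+\tfrac32V}+E\big(\|A\|\,|\boldsymbol r|\big)\le\tfrac54\varepsilon+2\sqrt{nB\,E\|A\|^2}. \tag{7}$$
Part (c) follows from $E\|A\|^2\le V/\sigma^2$ and $2\sqrt{BV}\le\varepsilon^2$.

For (b), let $u\ge1$. By Lemma 2, $T\preceq2T_n+u/n$ except with probability $16ne^{-u/10}$. For $u>n$ this inequality always holds. It implies $T\preceq(2+\rho u)(T_n+\gamma)$, and then (4) gives $n\|A\|^2\le2+\rho u$. Integrating the tail yields $nE\|A\|^2\le2+C\rho\log n$. Substituting in (7) proves (b). $\square$

### A.3 Proof of Theorem 2

**The example.** Let $\omega$ be a small absolute constant, fixed at the end of the proof. Assume $\rho\ge\omega^{-2}$ and put $h^2=\omega/n$. The root $a_0$ has two children $a_1,a_2$, joined to it by short edges. Each of $a_0,a_1,a_2$ also carries a *cloud* of $n^2$ leaves, joined to it by long edges. Give $a_j$ the mass $\pi_j$, where
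$$\pi_0=\tfrac14,\qquad \pi_j=\frac{j\mu}{n\zeta_0}\quad(j=1,2).$$
Then $\frac2{3\omega\rho}\le\pi_1\le\frac4{3\omega\rho}\le\frac43\omega$. Spread the mass $\frac14-\pi_1$ uniformly over each cloud.

At bandwidth $t_0$ define $G=\sum_{j=0}^2c_jK_{a_j}$, with
$$c_j=-\frac j{(j+1)\zeta_0}\quad(j=1,2),\qquad c_0=1-\tau_0(c_1+c_2).$$
Then $G(a_0)=1$. By Lemma 3, $G(a_j)=\tau_0-\frac j{j+1}$ for $j=1,2$, and $G=G(a_j)/2$ on cloud $j$.

Let $g_0=G$ on the clouds, and let
$$g_0(a_j)=G(a_j)+\frac{\mu c_j}{n\pi_j}\qquad(j=0,1,2).$$
This gives $g_0(a_1)=g_0(a_2)=\tau_0-1$. Since $0\le c_0\le3/\zeta_0$, it also gives $1\le g_0(a_0)\le1+12\pi_1$. In particular $|g_0|\le2$ and $\|g_0-G\|_p^2\le C/\rho$. The target is $g=\beta g_0$.

Let $n_j$ be the number of labeled points equal to $a_j$. Let $\Omega$ be the event that $|n_j/(n\pi_j)-1|\le\omega$ for $j=0,1,2$. Since $n\pi_j\ge c\sqrt n$, the Chernoff bound gives $P(\Omega^c)\le6e^{-c\sqrt n}$.

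**The kernel machine.** By (4), the functional $\boldsymbol u\mapsto(A\boldsymbol u)(x)$ has squared norm at most $1/n_j$ at $x=a_j$, and at most $1$ at a labeled leaf. At an unlabeled leaf it is half the functional at the parent, by Lemma 3. The labeled leaves have total mass at most $1/n$. Hence $\|A\|_{HS}^2\le C\rho/n$ on $\Omega$.

On $\Omega$, let $\alpha_i=c_j/n_j$ when $x_i=a_j$, and $\alpha_i=0$ otherwise. Then $\tilde{\boldsymbol y}=(\boldsymbol K+\mu)\boldsymbol\alpha$ satisfies $A\tilde{\boldsymbol y}=G$, and
$$|\boldsymbol g_0-\tilde{\boldsymbol y}|^2=\sum_jn_j\Big(\frac{\mu c_j}{n\pi_j}-\frac{\mu c_j}{n_j}\Big)^2\le C\sum_j\frac{(n_j-n\pi_j)^2}{n\pi_j}.$$
The right side has expectation at most $C$. Now write
$$f^K_\gamma-g=\beta(G-g_0)+\beta A(\boldsymbol g_0-\tilde{\boldsymbol y})+\sigma A\boldsymbol\xi .$$
The contribution of $\Omega$ to $\varepsilon^2$ is at most $C(\beta^2/\rho+\beta^2\rho/n+\sigma^2\rho/n)$, and $\rho/n\le1/\rho$. Off $\Omega$ we use $\|A\boldsymbol y\|_\infty^2\le\rho|\boldsymbol y|^2$, which follows from (4). This contributes at most $C(\beta^2+\sigma^2)n^2e^{-c\sqrt n}$, and the bound on $\varepsilon$ follows.

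**The network.** The network is linear in the labels. By Jensen's inequality we may therefore drop the noise, and by scaling we may take the target to be $g_0$. We show that on $\Omega$ every network $f$ satisfies $\|f-g_0\|_p>\omega$. Suppose one does not. Below, the constants in $O(\cdot)$ do not depend on $\omega$, $\lambda$ or $t$.

Write $f=\operatorname{Re}F$, where $F=F_z$ and $z$ is imaginary, and put $\theta_j=F(a_j)$. The unlabeled leaves of cloud $j$ have mass at least $\frac16$, and $f=\eta\operatorname{Re}\theta_j$ on them. Comparing $f$ with $g_0$ on these three sets and at $a_0$ gives
$$\eta=\tfrac12+O(\omega),\qquad\operatorname{Re}\theta_j=\frac1{j+1}+O(\omega)\quad(j=0,1,2). \tag{8}$$
So $\delta\ge\frac12$. By (6), $n\zeta=O(\omega)$ and $\tau=1+O(\omega)$.

The matrix $\boldsymbol K(\boldsymbol K+z)^{-1}$ is a contraction, so $\sum_i|F(x_i)|^2\le4n$. In particular $\theta_0=O(1)$. Let $\Gamma_j$ be the total coefficient of $F$ on cloud $j$. By Lemma 3, $\delta\Gamma_j$ is the sum of $F(b)-\eta\theta_j$ over the labeled leaves $b$ of that cloud. Hence
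$$\zeta|\Gamma_j|=O(\omega)(1+|\theta_j|).$$

The total coefficient of $F$ at $a_j$ is $n_j(g_0(a_j)-\theta_j)/z$. Put $u_j=n_j\zeta/z$. This number is imaginary, so $|1+u_j|\ge\max\{1,|u_j|\}$. For $j=1,2$, Lemma 3 gives
$$\theta_j-\tau\theta_0=u_j(g_0(a_j)-\theta_j)+\zeta\eta\Gamma_j. \tag{9}$$
Solve for $\theta_j$ and use $g_0(a_j)=O(\omega)$. This gives first $\theta_j=O(1)$, and then
$$\theta_0-\theta_j=\frac{u_j\theta_0}{1+u_j}+O(\omega). \tag{10}$$

Next evaluate $F$ at the root, multiply by $\zeta$, and use (9):
$$\zeta\theta_0=u_0(g_0(a_0)-\theta_0)+\zeta\eta\Gamma_0+\tau\sum_{j=1}^2(\theta_j-\tau\theta_0).$$
Thus $u_0(g_0(a_0)-\theta_0)=O(1)$. For $j=1,2$ we have $u_j/u_0=n_j/n_0=O(\omega)$. So on the right side of (10) we may replace $\theta_0$ by $g_0(a_0)=1+O(\omega)$. Taking real parts and using (8),
$$\frac{|u_j|^2}{1+|u_j|^2}=\frac j{j+1}+O(\omega)\qquad(j=1,2).$$
Hence $|u_2/u_1|^2=2+O(\omega)$. But $|u_2/u_1|^2=(n_2/n_1)^2=4+O(\omega)$. For small enough $\omega$ this is a contradiction. $\square$

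### A.4 Proof of Theorem 3

Put $\nu=40\log n/n$, $\gamma'=\max\{\gamma,\nu\}$ and $D=T+\gamma'$. Let $A'$ and $\boldsymbol r'$ be defined as $A$ and $\boldsymbol r$, with $\gamma'$ in place of $\gamma$. The definitions give
$$\|A'\|_{HS}\le\|A\|_{HS},\qquad|\boldsymbol r'|\le\frac{\gamma'}\gamma|\boldsymbol r|,\qquad A\boldsymbol g-A'\boldsymbol g=\Big(\frac{\gamma'}\gamma-1\Big)A'\boldsymbol r. \tag{11}$$

Let $\Omega_n$ and $\Omega_m$ be the events of Lemma 2 for $k=n$ and $k=m$. Their intersection $\Omega$ fails with probability at most $n^{-3}$. Comparing (1) with its value at $\boldsymbol w=0$ shows that $f=f_{m,\lambda}$ satisfies $\|f\|_\infty\le|\boldsymbol y|/(\gamma'\sqrt n)$. So $\Omega^c$ contributes at most $n^{-2}$ to $E\|f-g\|_p$.

**A stable linear system.** Let $Y=\frac1n\sum_{i\le n}y_iK_{x_i}$ and $v=(Y-T_nf)/\gamma'$. The optimality condition for (1) is $w_j=v(x_j)/\gamma'$. Therefore
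$$\begin{pmatrix}T_n&\gamma'\\-\gamma'&T_m\end{pmatrix}\begin{pmatrix}f\\v\end{pmatrix}=\begin{pmatrix}Y\\0\end{pmatrix}. \tag{12}$$
Multiply the block operator by $D^{-1/2}$ on both sides. With $T$ in place of $T_n$ and $T_m$, the result is bounded below by $1/\sqrt2$, because $T^2+\gamma'^2\succeq D^2/2$. On $\Omega$ the perturbation has norm at most $\frac12$, and $1/\sqrt2-\frac12>\frac15$. Hence any pair $(f_0,v_0)$ that solves the first equation of (12) satisfies
$$\|f-f_0\|_p\le\|D^{1/2}(f-f_0)\|_{\mathcal H}\le5\|D^{-1/2}(T_mv_0-\gamma'f_0)\|_{\mathcal H}. \tag{13}$$

**A comparison pair.** Let $S=\boldsymbol K/(n\gamma')$ and $\vartheta=n/m$. Define
$$\psi(s)=\frac{1+s}{1+\vartheta s^2}1_{s\le1},\qquad\chi(s)=\frac{1+s}s1_{s>1},\qquad\varphi(s)=\vartheta s\psi(s)+\chi(s),$$
and put $v_0=A'\psi(S)\boldsymbol y$, $q=A'\chi(S)\boldsymbol y$ and $f_0=A'\varphi(S)\boldsymbol y$. We have $T_nA'=\gamma'A'S$, $Y=\gamma'A'(1+S)\boldsymbol y$ and $s\varphi+\psi=1+s$. So $(f_0,v_0)$ solves the first equation of (12).

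Write $T_m=\vartheta T_n+T_U$, where $T_U=\frac1m\sum_{j>n}K_{x_j}\otimes K_{x_j}$. Then $T_mv_0-\gamma'f_0=T_Uv_0-\gamma'q$. On $\Omega$ we have $T_U\preceq\frac32D$, and hence $\|D^{-1/2}T_Uv_0\|_{\mathcal H}^2\le\frac32\langle v_0,T_Uv_0\rangle$. Given the labeled data, $\langle v_0,T_Uv_0\rangle$ has mean at most $\|v_0\|_p^2$. Thus (13) gives
$$E\,1_\Omega\|f-f_0\|_p^2\le C\,E\,1_{\Omega_n}\big(\|v_0\|_p^2+\gamma'^2\|D^{-1/2}q\|_{\mathcal H}^2\big). \tag{14}$$
All these functions are linear in $\boldsymbol y$, so we can treat the noise and the signal separately.

**Noise, $\boldsymbol y=\sigma\boldsymbol\xi$.** The function $q$ lies in the spectral subspace of $T_n$ above $\gamma'$. On $\Omega_n$,
$$\gamma'\|q\|_{\mathcal H}^2\le\langle q,T_nq\rangle\le\tfrac32\|q\|_p^2+\tfrac12\gamma'\|q\|_{\mathcal H}^2 .$$
Therefore $\gamma'^2\|D^{-1/2}q\|_{\mathcal H}^2\le\gamma'\|q\|_{\mathcal H}^2\le3\|q\|_p^2$. The functions $\psi,\chi,\varphi$ are bounded by $2$. By (11), each of $\|v_0\|_p^2$, $\|q\|_p^2$ and $\|f_0\|_p^2$ then has mean at most $4V$. So $E\,1_\Omega\|f\|_p^2\le CV$.

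**Signal, $\boldsymbol y=\boldsymbol g$.** On $\Omega_n$ we have $T\preceq2(T_n+\gamma')$, so $\|A'\|^2\le2/n$ by (4). Both $|\psi|$ and $|\varphi-1|$ are at most $4/(1+s)$. Hence $\|v_0\|_p^2$ and $\|f_0-A'\boldsymbol g\|_p^2$ are at most $C|\boldsymbol r'|^2/n$. Since $T_n+\gamma'\preceq\frac32D$,
$$\gamma'^2\|D^{-1/2}q\|_{\mathcal H}^2\le\tfrac32\gamma'^2\langle q,(T_n+\gamma')^{-1}q\rangle=\frac3{2n}\,\boldsymbol g^T\frac{1_{S>1}}{S(1+S)}\boldsymbol g\le\frac3n|\boldsymbol r'|^2 .$$
Combining these bounds with (11), (14) and Lemma 1,
$$E\,1_\Omega\|f-g\|_p^2\le CB+C(\gamma'/\gamma)^2E|\boldsymbol r|^2/n\le C(\gamma'/\gamma)^2B .$$
Finally $\gamma'/\gamma\le1+40\rho\log n$. Adding the two parts proves the theorem. $\square$

### A.5 Proof of Theorem 4

The root $o$ has one leaf $a$ on a short edge, with $h^2=\omega/n$, and $n$ leaves $b_1,\dots,b_n$ on long edges. The absolute constant $\omega$ is fixed below. Let
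$$p(o)=p(a)=\tfrac14,\quad p(b_\ell)=\tfrac1{2n},\qquad g(o)=\tfrac12,\quad g(a)=1,\quad g(b_\ell)=\tfrac14 .$$

**Part (a).** At bandwidth $t_0$ the target agrees on the support with $c_oK_o+c_aK_a$, where $c_a=(1-\tau_0/2)/\zeta_0$ and $c_o=\frac12-\tau_0c_a$. We identify $g$ with this function. Both coefficients are at most $Cn$ in absolute value.

Except with probability $2e^{-n/32}$, each of $o$ and $a$ is labeled at least $n/8$ times. Splitting $c_o$ and $c_a$ evenly among the copies then gives $g=\boldsymbol k^T\boldsymbol\alpha$ with $|\boldsymbol\alpha|^2\le Cn$. With $S=\boldsymbol K/\mu$,
$$g-f^K_\gamma=\mu A\boldsymbol\alpha,\qquad g-f_{n,\gamma^2}=\mu A(1+S)(1+S^2)^{-1}\boldsymbol\alpha .$$
Every $v\in\mathcal V$ equals $v(o)/2$ at the unlabeled leaves $b_\ell$, so $\|v\|_p^2\le\frac6n\sum_{i\le n}v(x_i)^2$. By (4), $\|A\|^2\le6/n$. Both errors are therefore at most $C\mu=C/\rho$.

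For every sample, both errors are obtained by applying a function of $T_n$ bounded by $1$ to $g$. So they are at most $\|g\|_{\mathcal H}\le Cn$. The exceptional event adds at most $Cne^{-n/64}\le C/\rho$ to the root mean square error.

**Part (b).** Let $m_x$ be the number of centers equal to $x$. Call $b_\ell$ *exposed* if it is unlabeled, $m_o>0$, and
$$\frac1{8n}\le\frac{m_{b_\ell}}{m_o}\le\frac{96}n .$$

A given leaf is unlabeled with probability at least $\frac12$. Independently, the number of unlabeled centers on it is binomial with mean $\nu=(m-n)/(2n)\ge\frac12$, and $m/(4n)\le\nu\le m/(2n)$. By the Paley–Zygmund and Markov inequalities, this number lies in $[\nu/2,24\nu]$ with probability at least $\frac1{12}-\frac1{24}$. Also $m_o\ge m/8$ except with probability $e^{-m/32}$. So the number $J$ of exposed leaves satisfies $EJ\ge n/50$.

Fix any bandwidth and any $f\in\mathcal F_m$. Write $f=\sum_xW_xK_x$, with $W_x=m_xv(x)$ and $v\in\mathcal V$. Suppose $\|f-g\|_p\le\frac1{16}$. Then $f(o)\in[\frac38,\frac58]$, $f(a)\ge\frac78$ and $\sum_\ell|f(b_\ell)|\le n$. Lemma 3 gives $\zeta W_a\ge\frac14$ and $\delta\sum_\ell|W_{b_\ell}|\le2n$. Since $f(o)=W_o+\tau W_a+\eta\sum_\ell W_{b_\ell}$, inequality (6) gives
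$$\delta W_o\le3n-\frac{\tau\delta}{4\zeta}\le3n-\frac{\eta^3n}{4\omega}.$$

At an exposed leaf $b$ we have $v(b)=\eta v(o)$. Therefore
$$f(b)=\eta f(o)+\delta W_b=\eta\Big(f(o)+\frac{m_b}{m_o}\,\delta W_o\Big).$$
Let $\eta_1=1/2400$ and $\omega=\eta_1^3/44$. If $\eta\le\eta_1$, then $f(b)\le289\eta\le\frac18$. If $\eta>\eta_1$, then $\delta W_o\le-8n$ and $f(b)\le0$. In both cases $f$ errs by at least $\frac18$ at every exposed leaf.

It follows that for every bandwidth and every $f\in\mathcal F_m$,
$$\|f-g\|_p\ge\min\Big\{\frac1{16},\frac18\sqrt{\frac J{2n}}\Big\}\ge\frac J{16n}.$$
Taking expectations proves (b). $\square$

### A.6 Proof of Theorem 5

The root has mass zero. Its children $o,b_1,\dots,b_{n^2}$ are joined to it by long edges. A further vertex $a$ is joined to $o$ by a short edge, with $h=n^{-4}$. Let $p(o)=p(a)=\frac14$ and $p(b_\ell)=1/(2n^2)$. Let $g(o)=-1$, and let $g=1$ elsewhere.

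For $f=\sum_xW_xK_x$, with the sum taken over the support, put
$$\Sigma=W_o+\tau W_a+\sum_\ell W_{b_\ell},\qquad f_*=\eta^2\Sigma .$$
By Lemma 3,
$$f(b_\ell)=f_*+\delta W_{b_\ell},\qquad f(o)=f_*+\delta(W_o+\tau W_a),\qquad f(a)=\tau f(o)+\zeta W_a. \tag{15}$$

Let $L$ be the set of labeled children of the root, and suppose $o\in L$. Apply (15) to $v\in\mathcal V$ and sum over $L$. This shows that the value of $v$ at every unlabeled $b_\ell$ is
$$v_*=\frac{\eta^2}{\eta^2|L|+\delta}\sum_{x\in L}v(x),\qquad\text{where }1\le\eta^2|L|+\delta\le n. \tag{16}$$

**Part (a).** As $\gamma,\lambda\to0$, both estimators converge to the function $\bar f\in\mathcal V$ that equals the average label at each labeled vertex. There are finitely many possible input samples, so the mean square errors converge too. It suffices to bound the error of $\bar f$.

Except with probability $e^{-cn}$, each of $o,a$ is labeled at least $n/8$ times and $|L|\ge n/8$. The last claim holds because each draw is a new leaf with conditional probability at least $\frac13$.

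On this event the mean square error at $o$ and at $a$ is at most $8\sigma^2/n$. The labeled $b_\ell$ have total mass at most $1/n$, and mean square error at most $\sigma^2$ each. By (16) with $\eta=\frac12$, the prediction at the remaining $b_\ell$ has bias $5/(|L|+3)$ in absolute value and variance at most $\sigma^2/|L|$. The total is at most $C(\sigma^2/n+n^{-2})$.

For the exceptional event, note that at bandwidth $t_0$
$$\Big\|\sum_xW_xK_x\Big\|_{\mathcal H}^2=\eta^2\Sigma^2+\delta(W_o+\tau W_a)^2+\delta\sum_\ell W_{b_\ell}^2+\zeta W_a^2\ge ch^2\sum_xW_x^2 .$$
Hence $\|\bar f\|_\infty\le\|\bar f\|_{\mathcal H}\le Cn^4|\boldsymbol y|$ for every sample, and the exceptional event contributes an exponentially small amount.

**Part (b).** Consider the event that $o\in L$, that $|\boldsymbol y|^2\le4n$, and that $x_m$ is an unlabeled $b_\ell$. Its probability is $\frac12-o(1)\ge\frac13$. On this event the number $u$ of centers at unlabeled $b_\ell$ satisfies $1\le u\le n$.

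Fix $\lambda$ and $t$. By (3), the network $f$ has coefficients $W_x=m_xv(x)$ with $v\in\mathcal V$. The fitted values of a ridge regression have norm at most $|\boldsymbol y|$, so $|f|\le2\sqrt n$ on $L$. The $b_\ell$ that are not centers have mass at least $\frac14$, and $f=f_*$ on them. It therefore suffices to rule out
$$f(o)\le0,\qquad f(a)\ge\tfrac12,\qquad f_*\ge\tfrac12 .$$

Assume all three inequalities. By (15),
$$W_a\ge\frac1{2\zeta},\qquad W_o+\tau W_a\le0,\qquad W_b\le\frac{2\sqrt n}\delta\quad(b\in L\setminus\{o\}).$$
Since $1\le m_x\le2n$ on $L$, we obtain
$$\sum_{x\in L}v(x)\le\frac{2n^{3/2}}\delta-\frac\tau{4n\zeta},\qquad f_*\le\eta^2\Big(\frac{2n^{3/2}}\delta+uv_*\Big). \tag{17}$$

If $\eta\le1/n$, then $\delta\ge\frac12$, and (16) gives $v_*\le4n^{-1/2}$. By (17), $f_*\le8n^{-1/2}<\frac12$.

If $\eta>1/n$, then (6) gives $\zeta\le n^{-6}\delta$, and so $\tau\ge\frac12$. The sum in (17) is then at most $-n^5/(9\delta)$, and (16) gives $v_*\le-n^2/(9\delta)$. Since $u\ge1$, (17) gives $f_*<0$.

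Both cases contradict $f_*\ge\frac12$, which proves (b). $\square$
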